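# SHARP ALMOST EVERYWHERE BOUNDS ON THE NEGATIVE CURVATURE MISSED BY THE LANCZOS METHOD FOR FUNCTIONS WITH LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated Newton methods start the Lanczos process from the gradient, so they miss every eigenvalue of the Hessian whose eigenspace is orthogonal to the gradient. For a given objective function this can happen on an open set. We determine how much curvature can be missed, in exact arithmetic, when the Hessian is Lipschitz with constant $\rho$. Outside countably many Lipschitz hypersurfaces, every solution of a singular shifted Newton equation $(H+tI)s=-g$ satisfies $|t|\le\rho\|s\|$. At these points the Lanczos process, run to termination, solves the trust region subproblem of radius $\Delta$ to within $\rho\Delta^3/(3\sqrt3)$, and it solves the subproblem with cubic term $\sigma\|s\|^3/3$ exactly if $\sigma\ge\rho$. The constants are optimal. For the truncated process, the corresponding curvature bound holds up to a prescribed error, with high probability, at a slightly perturbed point. Finally, if $\sigma>\rho$, cubic regularization with complete Lanczos steps coincides with the exact method from almost every starting point. For every $\sigma<\rho$ there is a function on which it converges to a saddle point from an open set.

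**Key words.** unconstrained optimization, Lanczos method, negative curvature direction, hard case, cubic regularization

**AMS subject classifications.** 90C30, 65K05, 65F15

## 1. Introduction

This work concerns the second order information available to Newton-type methods for the problem

$$\min_{x\in\mathbb R^n} f(x).$$

We write $g(x)=\nabla f(x)$ and $H(x)=\nabla^2f(x)$, and we use Euclidean and operator norms. Arithmetic is exact, and the standing assumption is that, for some $\rho>0$,

$$\|H(x)-H(y)\|\le\rho\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n. \tag{1.1}$$

The curvilinear methods of McCormick [14] and Moré and Sorensen [15] approach points satisfying the second order necessary conditions by using directions $d_k$ for which

$$d_k^TH(x_k)d_k\to0\quad\Longrightarrow\quad\min\{0,\lambda_{\min}(H(x_k))\}\to0. \tag{1.2}$$

Lucidi, Rochetich, and Roma [13] showed that (1.2) can be replaced by the weaker condition

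$$d_k^TH(x_k)d_k\to0\ \text{ and }\ g(x_k)\to0\quad\Longrightarrow\quad\min\{0,\lambda_{\min}(H(x_k))\}\to0. \tag{1.3}$$

They obtain $d_k$ from the Lanczos iterations that solve the Newton equation. These iterations start from the gradient, so they never find an eigenvalue whose eigenspace is orthogonal to it. We call such an eigenvalue *hidden*. In [13, Remark 3.1], condition (1.3) is therefore asserted only under the hypothesis that no eigenvalue is hidden.

The same obstacle is known as the *hard case* of trust region and cubic regularization subproblems [16, 8, 2], and its practical importance is reported in [12]. Later second order guarantees either assume that negative curvature is detected [21] or inject randomness into the inner iteration [20, 1, 3]. Results that need only a generic starting point are known for gradient methods [11, 17]. They are asymptotic, and the escape from saddle points can take exponential time [4].

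It is tempting to dismiss hidden eigenvalues, since they occur only for a null set of pairs $(g,H)$. However, the pairs $(g(x),H(x))$ of a given function form an $n$-dimensional family, which may lie entirely in this null set. For instance, if $f(x)=-\log\|x\|$ in a region of the plane, then throughout the region the Lanczos process finds the eigenvalue $\|x\|^{-2}$ and misses the eigenvalue $-\|x\|^{-2}$. No small change of $x$ helps. This leads to the following question: *for a given function, how much negative curvature can remain hidden on a set of positive measure?* To our knowledge, it has not been studied.

In section 2 we give the answer, with the optimal constant. One consequence is that, at almost every point,

$$\lambda_{\min}(H(x))\ge\min\{0,\mu(x)\}-\sqrt{\rho\|g(x)\|}, \tag{1.4}$$

where $\mu(x)$ is the smallest eigenvalue found by the complete Lanczos process. Thus (1.3) holds automatically outside a null set, whereas (1.2) can fail on an open set. We also obtain optimal bounds, valid almost everywhere, on what is lost by ignoring the hard case.

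In section 3 we consider a limited number of Lanczos steps. At a Gaussian perturbation of any point, the curvature bound holds with high probability, up to an error $\varepsilon$, after about $\sqrt{\|H\|/\varepsilon}$ steps. The dimension and the size of the perturbation enter only through a logarithmic factor.

In section 4 we study whole runs of cubic regularization with complete Lanczos steps. If the weight $\sigma$ exceeds $\rho$, then from almost every starting point the hard case never occurs. For $f$ bounded below, the $O(\varepsilon^{-3/2})$ second order iteration bound of Nesterov and Polyak [19] then holds with no random vectors and no nondegeneracy assumption. The threshold $\rho$ cannot be lowered. The longer proofs are collected in the appendix.

## 2. Hidden eigenvalues

We first recall the Lanczos process (see [7] and [13, section 3]). Fix $x$ and omit it from the notation. After $i$ steps we have a matrix $V_i=(v_1,\dots,v_i)$ whose columns are an orthonormal basis of $\mathcal K_i=\operatorname{span}\{g,Hg,\dots,H^{i-1}g\}$. The matrix $T_i=V_i^THV_i$ is tridiagonal with nonzero subdiagonal entries, and

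$$HV_i=V_iT_i+\beta_{i+1}v_{i+1}e_i^T,\qquad V_i^Tg=-\|g\|e_1. \tag{2.1}$$

Let $\mu_i$ be the smallest eigenvalue of $T_i$. We call a shift $t\ge0$ *admissible* if $T_i+tI\succ0$, and we then set

$$s_i(t)=-V_i(T_i+tI)^{-1}V_i^Tg.$$

The norm of $s_i(t)$ is nonincreasing in $t$.

The process is *complete* at the first $m\le n$ with $\beta_{m+1}=0$. The symbols $\mathcal K,T,\mu,s(t)$ refer to step $m$, and so do those with a subscript $i>m$. The space $\mathcal K$ is invariant under $H$, so $(H+tI)s(t)=-g$. If $g=0$, we set $\mathcal K=\{0\}$, $\mu=+\infty$, and $s(t)=0$, and every $t\ge0$ is admissible.

We shall use the models

$$q(s)=g^Ts+\tfrac12s^THs,\qquad c_\sigma(s)=q(s)+\tfrac\sigma3\|s\|^3,\quad\sigma>0.$$

A global minimizer of $q$ on a ball $\|s\|\le\Delta$ satisfies

$$(H+tI)s=-g,\qquad H+tI\succeq0 \tag{2.2}$$

for some $t\ge0$ [16]. A vector $s$ minimizes $c_\sigma$ globally if and only if (2.2) holds with $t=\sigma\|s\|$, and the minimizer is unique if $H+tI\succ0$ [2, Theorem 3.1]. No eigenvector of $T_i$ is orthogonal to $e_1$. Hence the same result, applied on $\mathcal K_i$, shows that $c_\sigma$ has a unique minimizer on $\mathcal K_i$, namely $s_i(t)$ with $t=\sigma\|s_i(t)\|$ admissible.

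Define the exceptional set

$$E=\{x:\ \text{for some } t\in\mathbb R,\ s\in\mathbb R^n,\ \ H(x)+tI\text{ is singular},\ (H(x)+tI)s=-g(x),\ |t|>\rho\|s\|\}.$$

We call a set *thin* if it is a countable union of Lipschitz images of subsets of $\mathbb R^{n-1}$. A thin set has Hausdorff dimension at most $n-1$, and hence measure zero.

**Theorem 2.1.** *Let $f$ satisfy (1.1). Then $E$ is contained in countably many Lipschitz hypersurfaces, so it is thin. If $x\notin E$, then*

$$-\lambda_{\min}(H)\le\max\{t,\ \rho\|s(t)\|\}\qquad\text{for every admissible }t. \tag{2.3}$$

*Proof.* Let $Z$ be the set of quadruples $z=(x,t,s,v)$ such that

$$\|v\|=1,\quad (H+tI)v=0,\quad (H+tI)s=-g,\quad v^Ts=0,\quad |t|>\rho\|s\|.$$

Every $x\in E$ occurs in such a quadruple, because $s$ can be replaced by $s-(v^Ts)v$. Note that $v^Tg=0$ on $Z$.

Take $z,z'\in Z$ with $v^Tv'\ne0$. Put $h=x'-x$, and use primes for quantities at $x'$. By (1.1), $g'=g+Hh+r$ with $\|r\|\le\rho\|h\|^2/2$. Multiplying the equations $g'+(H'+t'I)s'=0$ and $(H'+t'I)v'=0$ by $v^T$ gives

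$$t\,v^Th=v^Tr+v^T(H'-H)s'+(t'-t)v^Ts',\qquad (t'-t)\,v^Tv'=-v^T(H'-H)v'.$$

Therefore

$$|v^Th|\le\frac{\rho}{|t|}\left(\frac{\|h\|}2+\|s'\|+\frac{|v^Ts'|}{|v^Tv'|}\right)\|h\|.$$

Fix $\bar z=(\bar x,\bar t,\bar s,\bar v)\in Z$. As $z,z'\to\bar z$, the coefficient of $\|h\|$ tends to $\rho\|\bar s\|/|\bar t|<1$. Hence there are a neighborhood of $\bar z$ in $Z$ and a number $\theta<1$ such that

$$|\bar v^T(x'-x)|\le\theta\|x'-x\|$$

for all $z,z'$ in that neighborhood. This is the classical cone condition [5, section 3.3]. It says that the points $x$ concerned lie on the graph of a function on $\bar v^\perp$ with Lipschitz constant $\theta/\sqrt{1-\theta^2}$. Countably many such neighborhoods cover $Z$, which proves the first assertion.

Now let $x\notin E$, let $t$ be admissible, and suppose that $a=-\lambda_{\min}(H)>t$. Then $a$ is admissible, $H+aI$ is singular, and $(H+aI)s(a)=-g$. Since $x\notin E$, we get $a\le\rho\|s(a)\|\le\rho\|s(t)\|$. ∎

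The case $t=0$ is worth stating separately. If $x\notin E$ and $T\succ0$, then $H\succeq-\rho\|s(0)\|I$. Thus the length of the Newton step bounds the negative curvature that was not seen.

**Corollary 2.2.** *Let $f$ satisfy (1.1), and let $x\notin E$.*

(a) *Inequality (1.4) holds.*

(b) *For every $\Delta>0$,*
$$\min_{s\in\mathcal K,\ \|s\|\le\Delta}q(s)\le\min_{\|s\|\le\Delta}q(s)+\frac{\rho\Delta^3}{3\sqrt3}.$$

(c) *If $\sigma\ge\rho$, the minimizer of $c_\sigma$ on $\mathcal K$ minimizes $c_\sigma$ on $\mathbb R^n$. If $\sigma>\rho$, it is the only global minimizer.*

*Proof.* If $g=0$, then (2.3) gives $H\succeq0$, and all assertions follow. Suppose that $g\neq0$.

For (a), take $t=-\min\{0,\mu\}+\sqrt{\rho\|g\|}$. Then $T+tI\succeq\sqrt{\rho\|g\|}\,I$, so $\rho\|s(t)\|\le\sqrt{\rho\|g\|}\le t$. Now apply (2.3).

For (b), take a global minimizer with its multiplier $t$ from (2.2). Write it as $w+u$, where $w=-(H+tI)^+g$ and $u\in\ker(H+tI)$. The pseudoinverse is a polynomial in $H$, so $w\in\mathcal K$. If $u=0$ there is nothing to prove. Otherwise $H+tI$ is singular, so $t\le\rho\|w\|$, and

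$$q(w)-q(w+u)=\tfrac t2\|u\|^2\le\tfrac\rho2\|w\|\,(\Delta^2-\|w\|^2)\le\frac{\rho\Delta^3}{3\sqrt3}.$$

For (c), the minimizer on $\mathcal K$ is $s(t)$ with $t=\sigma\|s(t)\|\ge\rho\|s(t)\|$. By (2.3), $H+tI\succeq0$, so (2.2) holds. If $\sigma>\rho$, then $t>\rho\|s(t)\|$, and $H+tI$ is nonsingular because $x\notin E$. ∎

The loss in (b) is comparable with the usual bound $\rho\Delta^3/6$ on the error of the quadratic model itself.

*Remark 2.1.* With complete Lanczos iterations, the direction of [13] is zero if $\mu\ge0$. Otherwise it is an eigenvector for $\mu$ of length $\sqrt{-\mu}\,\min\{1,1/\|g\|\}$, so that $d^THd=-\mu^2$ when $\|g\|\le1$. By (1.4), this direction satisfies (1.3), and indeed the whole of Condition 3 in [13], along every sequence that stays outside $E$. The hypothesis of [13, Remark 3.1], which can fail on open sets, may therefore be replaced under (1.1) by one that fails only on a thin set.

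None of these estimates can be improved, even by enlarging $E$ to another null set.

**Proposition 2.3.** *Let $0<\theta<1$. Each of the assertions (2.3), (a), (b), and (c), with $\theta\rho$ in place of $\rho$, fails on a nonempty open set for some $f\in C^\infty(\mathbb R^2)$ satisfying (1.1).*

The examples, given in the appendix, are locally of the form $b\|x\|^2/2-\log\|x\|$. For $b=0$ the Lanczos direction vanishes on an open set where $\lambda_{\min}(H)$ is close to $-1$. So Remark 2.1 has no counterpart for (1.2).

## 3. Truncation of the Lanczos iterations

In large scale problems only $L\ll n$ steps are performed. An eigenvalue can then be missed because the gradient has a very small component on its eigenspace. The next result shows that (2.3) remains true, up to an error $\varepsilon$, outside a set whose Gaussian measure decreases exponentially with $L$.

**Theorem 3.1.** *Let $f$ satisfy (1.1), and let $B\ge\varepsilon>0$, $r>0$, and $0<\delta<1$. Let $x$ be normally distributed with arbitrary mean and covariance $r^2I$. Suppose that*

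$$L\ge2+12\sqrt{\frac B\varepsilon}\,\log\left(\frac{10nB}{\delta\varepsilon}\max\Big\{1,\frac B{\rho r}\Big\}\right). \tag{3.1}$$

*Then, with probability at least $1-\delta$, either $\|H(x)\|>B$ or*

$$-\lambda_{\min}(H(x))\le\max\{t,\ \rho\|s_L(t)\|\}+\varepsilon\qquad\text{for every }t\ge0\text{ with }T_L+tI\succ0. \tag{3.2}$$

The proof is in the appendix. As in Corollary 2.2(a), inequality (3.2) implies

$$\lambda_{\min}(H(x))\ge\min\{0,\mu_L\}-\sqrt{\rho\|g(x)\|}-\varepsilon.$$

*Remark 3.1.* Apart from the argument of the logarithm, (3.1) has the order of the bound of Kuczyński and Woźniakowski [10] for a random starting vector. That bound is not applicable here, and neither is the perturbation of $g$ with $H$ fixed that is used in [1]. Moving $x$ changes $g$ and $H$ together, and by Proposition 2.3 the term $\rho\|s_L(t)\|$ cannot be removed. The idea of confining the unfavorable perturbations of an iterate to a narrow slab is due to Jin et al. [9], who used it for gradient descent near a saddle point.

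*Remark 3.2.* Suppose that each iterate of an algorithm receives an independent Gaussian perturbation with covariance $r^2I$. By conditioning, the conclusion holds simultaneously at the first $K$ iterates if $\delta$ is replaced by $\delta/K$ in (3.1).

## 4. A regularized algorithm

An iteration can map an open set into a null set. Theorem 2.1 alone therefore does not show that the iterates of an unperturbed algorithm avoid $E$. We examine this issue for the method of [19], with the subproblem solved by the Lanczos process as in [2].

**LANCZOS CUBIC REGULARIZATION ALGORITHM (LCR).**

*Data:* $x_0\in\mathbb R^n$, $\sigma>0$.

*Step 1:* Set $k=0$.

*Step 2:* Run the Lanczos process at $x_k$ until it is complete.

*Step 3:* Let $s_k$ minimize $c_\sigma$ on $\mathcal K$. Set $x_{k+1}=x_k+s_k$, $k=k+1$, and go to Step 2.

In this section $s_k$ denotes the step of the $k$th outer iteration, and we write $x_{k+1}=\Phi_\sigma(x_k)$. If $g(x_k)=0$, the sequence is constant from then on.

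**Theorem 4.1.**

(a) *Let $f$ satisfy (1.1), and let $\sigma>\rho$. Then $\Phi_\sigma$ is injective. For every $x_0$ outside a thin set, all iterates lie outside $E$, and each $s_k$ is the unique minimizer of $c_\sigma$ on $\mathbb R^n$.*

(b) *Let $0<\sigma<\rho$. There is a function $f\in C^\infty(\mathbb R^2)$ with compact level sets, satisfying (1.1), on which Algorithm LCR converges to a nondegenerate saddle point from every $x_0$ in a nonempty open set.*

(c) *Let $f$ satisfy (1.1). For almost every $\sigma>0$, all iterates lie outside $E$ for almost every $x_0$.*

The proof is in the appendix. Parts (a) and (b) identify $\rho$ as the threshold above which a given weight is safe for all functions satisfying (1.1). Part (c) shows that, for a given function, the failure in (b) is confined to exceptional weights.

Once the iterates avoid $E$, the argument of [19] applies.

**Corollary 4.2.** *Let $f$ satisfy (1.1) and be bounded below. Let $\sigma\ge\rho/2$, and suppose that the iterates of Algorithm LCR lie outside $E$. Then every limit point is stationary and has a positive semidefinite Hessian. Moreover, for each $\varepsilon>0$ there is an index*

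$$k\le1+384\sqrt\sigma\,\big(f(x_0)-\inf f\big)\,\varepsilon^{-3/2}$$

*such that $\|g(x_k)\|\le\varepsilon$ and $\lambda_{\min}(H(x_k))\ge-\sqrt{\sigma\varepsilon}$.*

*Proof.* At $x_k$, with $t=\sigma\|s_k\|$, we have $(H+tI)s_k=-g$ and $s_k^T(H+tI)s_k\ge0$. Hence $q(s_k)\le-\sigma\|s_k\|^3/2$. Using (1.1), (2.3), and $\rho\le2\sigma$, we obtain

$$f(x_k)-f(x_{k+1})\ge\tfrac\sigma6\|s_k\|^3,\qquad\|g(x_{k+1})\|\le2\sigma\|s_k\|^2,\qquad\lambda_{\min}(H(x_{k+1}))\ge-4\sigma\|s_k\|.$$

Thus $s_k\to0$, which gives the first assertion. If $\|s_k\|\le\frac14\sqrt{\varepsilon/\sigma}$, then $x_{k+1}$ has the required properties. Every longer step decreases $f$ by at least $\varepsilon^{3/2}/(384\sqrt\sigma)$. ∎

*Remark 4.1.* With global minimizers of $c_\sigma$ as steps, these conclusions hold for every $x_0$ and every $\sigma\ge\rho/2$ [19]. Hence in the range $\rho/2\le\sigma<\rho$, which includes the classical weight $\rho/2$, the failure in Theorem 4.1(b) is caused by the restriction to $\mathcal K$. The condition $\sigma\ge\rho$ also appears in Nesterov's theorem on the convexity of regularized Taylor models of convex functions [18], whose proof uses a comparison similar to that in Lemma A.3.

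## 5. Conclusions

When the Hessian is Lipschitz, the relation $H=Dg$ restricts the curvature that can be hidden from the gradient. Outside a thin set, this restriction yields the weak condition (1.3), although it does not yield (1.2). It also limits the effect of the hard case in trust region methods, and it removes the hard case from almost every run of cubic regularization with $\sigma>\rho$.

Two questions remain open here. At $\sigma=\rho$, Corollary 2.2(c) applies to single points, but Theorem 4.1 does not decide the behavior of whole runs. Moreover, section 4 counts outer iterations, each of which may need $n$ Hessian-vector products. Our result for a truncated process requires a perturbation of the point at which the process is run, and we have not determined whether one perturbation of $x_0$ would suffice for the truncated version of Algorithm LCR.

## Appendix

We first give three lemmas and then the remaining proofs. For smooth $f$, condition (1.1) is equivalent to $\|D^3f\|\le\rho$, where the norm is that of a trilinear form.

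**Lemma A.1.** *Let $F\in C^\infty(\mathbb R^n)$ satisfy $\|D^3F\|\le c$. Let $u$ be smooth near $\bar x$, with all derivatives of order at most three vanishing at $\bar x$. For each $\eta>0$ there is a smooth $f$ with $\|D^3f\|\le c+\eta$ that equals $F+u$ near $\bar x$ and equals $F$ for $\|x-\bar x\|\ge\eta$.*

*Proof.* Let $\chi$ be smooth, supported in the unit ball, and equal to one near the origin. Set $f=F+\chi((x-\bar x)/r)\,u$. Since $D^ju=O(r^{4-j})$ on the ball of radius $r$ about $\bar x$, the third derivative of the added term is $O(r)$. Take $r$ small. ∎

**Lemma A.2.** *Let $\rho=1$, $0<\varepsilon\le1$, and $L\ge2$. Suppose that $\|H\|\le1$ and that (3.2) fails at $x$. Put $a=-\lambda_{\min}(H)$ and $A=H+aI$. Then there are vectors $w,z$ such that*

$$\|w\|\le a-\varepsilon\le1,\qquad\|z\|\le1/\varepsilon,\qquad\|Aw-g\|\le\eta,\qquad\|Az-w\|\le\eta,$$

*where $\eta=(6/\varepsilon)\exp\big(-(L-2)\sqrt{\varepsilon/2}\big)$.*

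*Proof.* If $g=0$, take $w=z=0$. Otherwise choose an admissible $t$ with $a>\max\{t,\|s_L(t)\|\}+\varepsilon$. The spectrum of $S=T_L+aI$ lies in $[\varepsilon,2]$. Set

$$w=V_LS^{-1}V_L^Tg,\qquad z=V_LS^{-2}V_L^Tg.$$

Then $\|w\|\le\|s_L(t)\|\le a-\varepsilon$ and $\|z\|\le\|w\|/\varepsilon$.

If the process is complete, both residuals vanish. Otherwise (2.1) and $|\beta_{L+1}|\le1$ bound them by $|e_L^TS^{-i}V_L^Tg|$ for $i=1$ and $i=2$, respectively.

Let $p$ be the Chebyshev polynomial for $[\varepsilon,2]$ of degree $j=\lfloor(L-1)/2\rfloor$, normalized by $p(0)=1$. On that interval, $|p|\le\min\{1,2\exp(-2j\sqrt{\varepsilon/2})\}$ [7]. Put $Q=1-(1-p)^2$, so that $|Q|\le3|p|$ there.

For $i=1,2$, the matrix $(I-Q(S))S^{-i}$ is a polynomial in $S$ of degree at most $L-2$. Since $S$ is tridiagonal, its $(L,1)$ entry is zero. Therefore

$$|e_L^TS^{-i}V_L^Tg|=|e_L^TQ(S)S^{-i}V_L^Tg|\le\|Q(S)\|/\varepsilon\le\eta.\qquad∎$$

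**Lemma A.3.** *Let $f$ satisfy (1.1), let $\sigma>\rho$, and define*

$$G(x,y)=g(x)+H(x)(y-x)+\sigma\|y-x\|(y-x).$$

*Then, for all $x,x',y$,*

$$\|G(x,y)-G(x',y)\|\ge\tfrac14(\sigma-\rho)\,\|y-x\|\,\|x-x'\|.$$

*Proof.* Let $h=x'-x\ne0$, $x_\tau=x+\tau h$, and $p_\tau=y-x_\tau$. The map $\tau\mapsto H(x_\tau)$ is Lipschitz, and its derivative $\dot H$ satisfies $\|\dot H\|\le\rho\|h\|$ almost everywhere. When $G(x_\tau,y)$ is differentiated, the two terms $\pm H(x_\tau)h$ cancel. Thus, for almost every $\tau$,

$$\frac d{d\tau}h^TG(x_\tau,y)=h^T\dot Hp_\tau-\sigma\|p_\tau\|\|h\|^2-\sigma\frac{(p_\tau^Th)^2}{\|p_\tau\|}\le-(\sigma-\rho)\|p_\tau\|\|h\|^2.$$

Since $p_\tau$ is affine in $\tau$, we have $p_0=\int_0^1(4-6\tau)p_\tau\,d\tau$, and hence $\int_0^1\|p_\tau\|\,d\tau\ge\|p_0\|/4$. Integration and the Cauchy–Schwarz inequality finish the proof. ∎

**Proof of Proposition 2.3.** Multiplying $f$ by a constant, we may choose $\rho>2$ such that $c=\theta\rho<2$. For $a>0$ let

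$$R_a(x)=\tfrac12(1-a)\|x\|^2-\log\|x\|.$$

Identify $\mathbb R^2$ with $\mathbb C$. The third derivative of $R_a$ at $e_1$ is the form $-2\operatorname{Re}(h_1h_2h_3)$, which has norm $2$. Apply Lemma A.1 with $F$ the cubic Taylor polynomial of $R_a$ at $e_1$. We obtain a smooth $f$ that satisfies (1.1) and equals $R_a$ near $e_1$.

Near $e_1$ the gradient is a nonzero radial eigenvector of $H$, so $\mathcal K$ is the line spanned by $x$. All the quantities below depend continuously on $x$, and it suffices to obtain strict violations at $e_1$. There

$$\|g\|=a,\qquad\mu=2-a,\qquad\lambda_{\min}(H)=-a,\qquad\|s(t)\|=\frac a{2-a+t}.$$

For (2.3), take $a=1$ and $t<1$ close to $1$. Then $\max\{t,c\|s(t)\|\}<1$.

For (a), take $a=2$. Then $\mu=0$ and $\lambda_{\min}(H)=-2<-\sqrt{c\|g\|}$.

For (c), take $a=1$ and $\sigma=c$. The multiplier on $\mathcal K$ satisfies $t(1+t)=c<2$. So $t<1$, and (2.2) fails.

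For (b), take $a$ small and $\Delta=\sqrt3\,a/2$. On $\mathcal K$ we have

$$q\ge-\frac{a^2}{4-2a}=-\frac{a^2}4-\frac{a^3}8+O(a^4).$$

The vector $(a/2,\ a/\sqrt2)$ has norm $\Delta$ and model value $-a^2/4-3a^3/8$. The loss is thus at least $a^3/4+O(a^4)$. For small $a$ this exceeds $c\Delta^3/(3\sqrt3)=ca^3/8$. ∎

**Proof of Theorem 3.1.** Replacing $f$ by $y\mapsto\rho^2B^{-3}f(By/\rho)$, we may assume that $\rho=B=1$. Let $\mathcal B$ be the set where $\|H\|\le1$ and (3.2) fails. It is a Borel set, being defined by a semialgebraic condition on $(g(x),H(x))$. Put

$$D=10^{-4}\delta^3\varepsilon^4\min\{1,r\}/n.$$

If $\Lambda$ is the argument of the logarithm in (3.1), then $D\ge\Lambda^{-4}$. Hence the number $\eta$ of Lemma A.2 satisfies

$$\eta\le(6/\varepsilon)\Lambda^{-8}\le(6/\varepsilon)D^2\le D^{3/2}.$$

We first show that $\mathcal B$ is narrow in every closed ball $U$ of diameter $D$ that meets it. Fix $x_0\in\mathcal B\cap U$, with data $a_0,A_0,w_0,z_0$ from Lemma A.2, and choose a unit vector $v$ with $A_0v=0$. Let $x\in\mathcal B\cap U$ have data $a,A,w,z$. We have

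$$\|H-H_0\|\le D,\qquad|a-a_0|\le D,\qquad\|A-A_0\|\le2D,\qquad\|g-g_0\|\le2D.$$

Combining these bounds with Lemma A.2 gives

$$\|A(w-w_0)\|\le6D,\qquad\|w-w_0-A(z-z_0)\|\le4D/\varepsilon.$$

It follows that

$$\|w-w_0\|^2\le6D\|z-z_0\|+(4D/\varepsilon)\|w-w_0\|\le20D/\varepsilon.$$

Also, $|v^Tw|\le\eta+|v^T(A-A_0)z|\le3D/\varepsilon$.

Define on $U$ the function $\varphi(y)=v^T[g(y)-(H(y)-H_0)w_0]$. At the point $x$ we have

$$\varphi(x)=v^T(g-Aw)+v^T(H-H_0)(w-w_0)+(a-a_0)v^Tw,$$

so $|\varphi|\le9D^{3/2}/\varepsilon$ on $\mathcal B\cap U$. On the other hand, if $y$ and $y+\tau v$ belong to $U$ and $\tau>0$, then

$$\varphi(y+\tau v)-\varphi(y)\le\tau(-a_0+D+\|w_0\|)\le-\tau\varepsilon/2.$$

Consequently every line parallel to $v$ meets $\mathcal B\cap U$ in a set of diameter at most $36D^{3/2}/\varepsilon^2$.

Now put $r_0=D\sqrt{\delta/(8n)}<r$. Write the random point as $x=\tilde x+r_0\xi$, where $\xi$ is standard normal and independent of $\tilde x$. Condition on $\tilde x$, and let $U$ be the ball of diameter $D$ centered there. By Markov's inequality, the probability that $x\notin U$ is at most $4nr_0^2/D^2=\delta/2$. If $U$ meets $\mathcal B$, we integrate first along the lines parallel to $v$. The probability that $x\in\mathcal B\cap U$ is then at most

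$$\frac{36D^{3/2}}{\varepsilon^2\sqrt{2\pi}\,r_0}\le\frac{41}{\varepsilon^2}\sqrt{\frac{nD}\delta}\le\frac\delta2.$$

Thus $x\in\mathcal B$ with probability at most $\delta$. ∎

**Proof of Theorem 4.1(a).** Write $\Phi=\Phi_\sigma$. The complete Lanczos step solves the shifted Newton equation, so $G(x,\Phi(x))=0$ for every $x$. Suppose that $\Phi(x)=\Phi(x')=y$ with $x\ne x'$. Lemma A.3 gives $y=x$, and by symmetry $y=x'$, a contradiction. Hence $\Phi$ is injective.

For $j=1,2,\dots$ let

$$X_j=\{x:\ \|x\|\le j,\ \|\Phi(x)\|\le j,\ \|\Phi(x)-x\|\ge1/j\}.$$

There is a constant $C_j$ such that $G(x',\cdot)$ is $C_j$-Lipschitz on the ball of radius $j$ whenever $\|x'\|\le j$. For $x,x'\in X_j$ with images $y,y'$, Lemma A.3 yields

$$\frac{\sigma-\rho}{4j}\|x-x'\|\le\|G(x',y)\|=\|G(x',y)-G(x',y')\|\le C_j\|y-y'\|.$$

So the restriction of $\Phi$ to $X_j$ has a Lipschitz inverse. Every point outside $\bigcup_jX_j$ is fixed by $\Phi$. Therefore the preimage of a thin set is thin.

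By Theorem 2.1, the set $\bigcup_{k\ge0}\Phi^{-k}(E)$ is thin. If $x_0$ lies outside it, no iterate belongs to $E$, and Corollary 2.2(c) applies at each iteration. ∎

**Proof of Theorem 4.1(b).** By scaling we may assume that $\sigma=1<\rho$. Write $x=(y_1,y_2)$. We first construct a function for which a segment of the axis $y_2=0$ is attracted to a saddle point. We then modify it near the origin so that one iteration maps an open set into that segment.

*Construction of the function.* Let $\eta>0$ be small and $R=e^{2/\eta}$. Take a fixed smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Set $\psi(x)=\chi(\eta\log\|x\|)$, with $\psi(0)=1$. Then $\psi=0$ for $\|x\|\ge R$, and $\|D^j\psi(x)\|=O(\eta)\|x\|^{-j}$ for $j=1,2,3$.

Choose a smooth $\phi_1$ with $\phi_1(y)=-y-y^3/6$ for $y\le R$, such that $\phi_1'''$ is nondecreasing and equals $1$ for $y\ge R+1$. The function $\phi_1''$ is convex, and on $(0,\infty)$ it is first negative and then positive. Hence $\phi_1'$ has a single zero $y_*>R$, it is negative to the left of $y_*$, and $\phi_1''(y_*)>0$.

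Choose also a smooth even $\phi_2$ with $\phi_2(y)=-y^2/4$ near zero, $|\phi_2'''|\le\eta$, and $\phi_2''=1$ for large $|y|$. Define

$$F(x)=\phi_1(y_1)+\phi_2(y_2)+\tfrac12\psi(x)\,y_1y_2^2.$$

This function has compact level sets. The point $(y_*,0)$ is stationary, with Hessian $\operatorname{diag}(\phi_1''(y_*),-1/2)$.

For $\|x\|\le R$ we have

$$D^3F=\psi\,D^3\big[(3y_1y_2^2-y_1^3)/6\big]+(1-\psi)\,D^3\big[-y_1^3/6\big]+O(\eta).$$

Both displayed trilinear forms have norm one, the first being $-\operatorname{Re}(h_1h_2h_3)$. For $\|x\|\ge R$ we have $\|D^3F\|\le1+\eta$. We fix $\eta$ so small that $\sup\|D^3F\|<\rho$.

*Iterations on the axis.* At a point $(y,0)$ with $1/2\le y<y_*$, the Hessian of $F$ is diagonal and the gradient is $\phi_1'(y)e_1$. Thus $\mathcal K=\operatorname{span}\{e_1\}$, and the step is $he_1$, where $h$ is the positive root of

$$\phi_1'(y)+\phi_1''(y)h+h^2=0. \tag{A.1}$$

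For $0<\tau\le h$, the bound $\phi_1'''\le1$ gives

$$\phi_1'(y+\tau)\le\phi_1'(y)+\phi_1''(y)\tau+\tau^2/2\le-\tau^2/2<0.$$

The iterates therefore remain on the axis, increase, and stay to the left of $y_*$. Their steps tend to zero, so by (A.1) they converge to $(y_*,0)$.

*Modification near the origin.* At the origin, $F$ has gradient $-e_1$ and Hessian $\operatorname{diag}(0,-1/2)$. With these data the equation $g+Hs+\|s\|s=0$ has the solution $s=e_1$, and its Jacobian with respect to $s$ is $\operatorname{diag}(2,1/2)$. For nearby data it has an analytic solution $s=S(g,H)$ with $H+\|s\|I\succ0$. This vector is the global minimizer of $c_1$ and belongs to $\mathcal K$, so it is the step of Algorithm LCR.

At the given data, the differential of its second component is

$$dS_2=-2\,(dg_2+dH_{12}). \tag{A.2}$$

We look for a function $u$ such that, near the origin,

$$y_2+S_2\big(\nabla(F+u),\nabla^2(F+u)\big)=0. \tag{A.3}$$

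Near the origin $F$ is a polynomial, with $\partial_2F=-y_2/2+y_1y_2$ and $\partial_{12}F=y_2$. By (A.2), the left-hand side of (A.3) is $O(\|x\|^2)$ when $u=0$.

Use the coordinates $\xi=y_1+y_2$ and $\zeta=y_1-y_2$, in which $\partial_{12}u=u_{\xi\xi}-u_{\zeta\zeta}$. By (A.2) and the implicit function theorem, (A.3) is locally equivalent to

$$u_{\xi\xi}=N(x,\nabla u,u_{\xi\zeta},u_{\zeta\zeta}), \tag{A.4}$$

where $N$ is analytic near zero and $N(x,0,0,0)=O(\|x\|^2)$. By the Cauchy–Kovalevskaya theorem [6, Chapter 1], an analytic equation in this form has an analytic solution near the origin with $u=u_\xi=0$ on the line $\xi=0$.

On that line, (A.4) gives $u_{\xi\xi}=O(\zeta^2)$. Hence all derivatives of $u$ of order at most three vanish at the origin, except possibly $u_{\xi\xi\xi}$. Differentiating (A.4) with respect to $\xi$ shows that this one vanishes too.

Lemma A.1 now provides a smooth $f$ satisfying (1.1) that equals $F+u$ near the origin and equals $F$ for $\|x\|\ge1/4$. By (A.3), every $x_0$ sufficiently close to the origin is mapped to a point of the axis close to $(1,0)$. From there the iterates converge to the saddle point $(y_*,0)$. ∎

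**Proof of Theorem 4.1(c).** We adapt the Fubini argument used by Muşat and Boumal [17] for gradient steps. For $1\le i\le n$, let $O_i$ be the open set on which $g,\dots,H^{i-1}g$ are linearly independent. On $O_i$, the minimizer of $c_\sigma$ on $\mathcal K_i$ is $\tau V_iu$, where $\tau=\sigma^{-1/2}$ and $u$ is determined by

$$(\tau T_i+\|u\|I)u=\|g\|e_1,\qquad\tau T_i+\|u\|I\succ0.$$

The matrices $V_i$ and $T_i$ are analytic in $(g,H)$. The Jacobian of the equation with respect to $u$ is positive definite, also at $\tau=0$. So $u$ is analytic in $(g,H,\tau)$ for $\tau\ge0$, and the map $\Phi_{i,\sigma}(x)=x+\tau V_iu$ is locally Lipschitz on $O_i$.

By Rademacher's theorem, $H$ is differentiable at almost every $x$. At each such point of $O_i$, the determinant $J_i(x,\sigma)=\det D\Phi_{i,\sigma}(x)$ is analytic in $\tau$ and equals one at $\tau=0$. It therefore vanishes for at most countably many $\sigma$. By Fubini's theorem, for almost every $\sigma$ we have $J_i(\cdot,\sigma)\ne0$ almost everywhere on each $O_i$.

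Fix such a $\sigma$, and let $Y$ be a Borel null set. The area formula [5, section 3.2] gives

$$\int_{\Phi_{i,\sigma}^{-1}(Y)}|J_i(x,\sigma)|\,dx=\int_Y\#\Phi_{i,\sigma}^{-1}(y)\,dy=0,$$

so $\Phi_{i,\sigma}^{-1}(Y)$ is null. At every point, $\Phi_\sigma(x)$ equals either $x$ or one of the $\Phi_{i,\sigma}(x)$. Hence preimages of null sets under $\Phi_\sigma$ are null, and so is $\bigcup_{k\ge0}\Phi_\sigma^{-k}(E)$. ∎

## References

[1] Y. Carmon and J. C. Duchi, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, in Advances in Neural Information Processing Systems 31, 2018.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization. Part I*, Math. Program., 127 (2011), pp. 245–295.

[3] R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal, *A practical randomized trust-region method to escape saddle points in high dimension*, arXiv:2603.15494, 2026.

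[4] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, *Gradient descent can take exponential time to escape saddle points*, in Advances in Neural Information Processing Systems 30, 2017.

[5] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

[6] G. B. Folland, *Introduction to Partial Differential Equations*, 2nd ed., Princeton University Press, Princeton, 1995.

[7] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, Baltimore, 2013.

[8] N. I. M. Gould, S. Lucidi, M. Roma, and Ph. L. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim., 9 (1999), pp. 504–525.

[9] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, *How to escape saddle points efficiently*, in Proceedings of the 34th International Conference on Machine Learning, 2017.

[10] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1094–1122.

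[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311–337.

[12] F. Lenders, C. Kirches, and A. Potschka, *trlib: A vector-free implementation of the GLTR method for iterative solution of the trust region problem*, arXiv:1611.04718, 2016.

[13] S. Lucidi, F. Rochetich, and M. Roma, *Curvilinear stabilization techniques for truncated Newton methods in large scale unconstrained optimization*, SIAM J. Optim., 8 (1998), pp. 916–939.

[14] G. P. McCormick, *A modification of Armijo's step-size rule for negative curvature*, Math. Programming, 13 (1977), pp. 111–115.

[15] J. J. Moré and D. C. Sorensen, *On the use of directions of negative curvature in a modified Newton method*, Math. Programming, 16 (1979), pp. 1–20.

[16] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

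[17] A.-A. Muşat and N. Boumal, *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804, 2025.

[18] Yu. Nesterov, *Implementable tensor methods in unconstrained convex optimization*, Math. Program., 186 (2021), pp. 157–183.

[19] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

[20] C. W. Royer and S. J. Wright, *Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization*, SIAM J. Optim., 28 (2018), pp. 1448–1477.

[21] H. Zeng, Y. Liu, W. Ouyang, and A. Milzarek, *A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection*, arXiv:2601.01575, 2026.
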